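# Sharp Conditions for the Convergence of the Penalty Method in Optimal Control of an Obstacle Problem with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A quadratic optimal control problem is considered for the obstacle problem with the Laplace operator, the zero obstacle, and closed convex constraints on the control and the state. The variational inequality is replaced by an equation with a power penalty. We find the exact order of the tolerance in the state constraint that is necessary and sufficient for convergence for all feasible data. This is done in the energy norm, the mean square norm and, in dimensions up to three, the maximum norm. We also characterize the control sets for which no tolerance is needed. They include balls centered at zero and boxes containing zero. For these sets a Slater condition alone gives rates for the optimal controls and values. The exponents are best possible in this class for the energy norm in every dimension, and for all three norms in dimension three.

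**Keywords** Optimal control • Penalty method • Rate of convergence • State constraint • Variational inequality

**Mathematics Subject Classification (2020).** Primary 49J40, Secondary 35J86, 65K15

## 1 Introduction

Penalization is a classical tool for variational inequalities [1, 2] and their optimal control [3]. Optimality conditions in the presence of state constraints are studied in [4–6]. Schiela and Wachsmuth [7] obtained sharp rates for a smoothing method with pointwise control constraints and no state constraint.

Our starting point is the convergence theorem of Serovajsky [8, Theorem 3.3]. There the obstacle problem in dimension $n\le3$ is replaced by an equation with a cubic penalty and parameter $\varepsilon_k\to0$, and the state constraint $y\in Y$ is kept. The theorem asserts convergence of the costs and subsequential strong convergence of the controls, without a rate. It assumes that some state is a weakly interior point of a bounded set $Y\subset H_0^1(\Omega)$. A bounded set has no such points, and the two obvious corrections of this assumption are insufficient (Remark 5.2). We determine what can replace it, for every dimension and every penalty power $m\ge1$.

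First we allow the penalized state to lie within distance $r_k\to0$ of $Y$. The conclusion of [8] then holds for all feasible data **if and only if** $\liminf r_k/\rho(\varepsilon_k)>0$, where $\rho$ is explicit (Theorem 5.1). No interior point is needed. For the cubic penalty $\rho$ is as follows.

| Norm of the distance | $n=1$ | $n=2$ | $n=3$ |
|---|---|---|---|
| $H_0^1$ | $\varepsilon^{1/6}$ | $\varepsilon^{1/6}$ | $\varepsilon^{1/6}$ |
| $L_2$ | $\varepsilon^{3/10}$ | $(\varepsilon/\ln\frac1\varepsilon)^{1/4}$ | $\varepsilon^{1/4}$ |
| $L_\infty$ | $\varepsilon^{3/10}$ | $\varepsilon^{1/4}$ | $\varepsilon^{1/6}$ |

Then we return to the unchanged method, $r_k=0$, and characterize the control sets for which it converges for every feasible $Y$ (Theorem 6.1). For these sets a Slater condition gives rates, with no second order assumption and no pointwise bound on the controls (Theorem 6.2). With a Slater point in the energy norm, the errors of the controls and costs are $O(\varepsilon^{1/8})$ and $O(\varepsilon^{1/4})$ for $m=3$. For $m=1$ they are $O(\varepsilon^{1/2})$ and $O(\varepsilon)$. These orders cannot be improved in this class (Theorem 6.3).

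Several ingredients are known. Tolerances in constraints go back to Warga [9]; see also [10]. The convex reformulation used in Sect. 6 is due, without the constraint $y\in Y$, to Christof and Wachsmuth [11]. The maximum norm estimate for bounded data and the technique of testing with powers of the error are found in [12, 13]. The order $\varepsilon^{1/(2m)}$ is the usual energy estimate for power penalties (see [14]). Our $L_2$ lower bounds use the critical perforations of Cioranescu and Murat [15]. To our knowledge, the two characterizations, the rates under state constraints, and the matching lower bounds are new.

## 2 Problem Statement

Let $\Omega\subset\mathbb R^n$ be a non-empty bounded open set. We write $\|\cdot\|_p$ for the norm of $L_p(\Omega)$ and $(\cdot,\cdot)$ for the scalar product of $L_2(\Omega)$. The norm of $H_0^1(\Omega)$ is $\|\nabla\cdot\|_2$, and $G$ is the inverse of the Dirichlet operator $-\Delta$. Put $s^\pm=\max\{\pm s,0\}$. For a ball $B$, $tB$ is the concentric ball with $t$ times its radius. Positive constants $c,C$ may change from line to line and never depend on the penalty parameter.

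Let $Z=\{z\in H_0^1(\Omega)\mid z\ge0\}$. The state $y=y[v]\in Z$ of a control $v\in L_2(\Omega)$ is defined by

$$\int_\Omega\nabla y\cdot\nabla(z-y)\,dx\ge(v,z-y)\quad\forall z\in Z.\tag{1}$$

It is classical [1, 3] that $y\in Z$ solves (1) if and only if $\lambda=\lambda[v]=-\Delta y-v$ belongs to $L_2(\Omega)$, $\lambda\ge0$, and $\lambda y=0$. Since $y\in H^2_{loc}(\Omega)$, we have $\Delta y=0$ a.e. on $\{y=0\}$. Hence

$$-\Delta y=v\,1_{\{y>0\}},\qquad\lambda=-v\,1_{\{y=0\}}.\tag{2}$$

Throughout, $X$ is one of the spaces $H_0^1$, $L_2$, $L_\infty$ on $\Omega$, the last only for $n\le3$. The *data* consist of $y_\partial\in L_2(\Omega)$, $\chi>0$, and closed convex sets $V\subset L_2(\Omega)$, $Y\subset H_0^1(\Omega)$ such that $y[v]\in Y$ for some $v\in V$. Put

$$d_X(y)=\inf_{z\in Y}\|y-z\|_X,\qquad y\in H_0^1(\Omega).$$

We require that $d_X(y)=0$ only for $y\in Y$. This is automatic if $X=H_0^1$. By weak compactness it is also automatic if $Y$ is bounded, as in [8]. Define

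$$I(v,y)=\tfrac12\|y-y_\partial\|_2^2+\tfrac\chi2\|v\|_2^2,\qquad J(v)=I(v,y[v]).$$

**Problem P1** *Minimize $J$ on the set $\{v\in V\mid y[v]\in Y\}$.*

Denote the infimum by $I_*$. Where stated, we use the Slater condition

**(S)** there are $\hat v\in V$ and $\delta>0$ such that $Y$ contains every $y\in H_0^1(\Omega)$ with $\|y-y[\hat v]\|_X\le\delta$.

Fix a real number $m\ge1$. For $0<\varepsilon<1/2$ the penalized state $u=y_\varepsilon[v]\in H_0^1(\Omega)$ is defined by

$$-\Delta u=v+\lambda_\varepsilon,\qquad\lambda_\varepsilon=\varepsilon^{-1}(u^-)^m\in L_2(\Omega).\tag{3}$$

The equation of [8] is the case $m=3$. We have

$$\|(\lambda_\varepsilon-M)^+\|_2\le\|(|v|-M)^+\|_2\quad\forall M\ge0.\tag{4}$$

Indeed, $\theta=\min\{(\lambda_\varepsilon-M)^+,N\}$ is a non-increasing Lipschitz function of $u$ that vanishes at zero. Testing (3) with it gives $(v+\lambda_\varepsilon,\theta)\le0$. So $\|\theta\|_2^2\le(|v|-M,\theta)$, and we let $N\to\infty$. The same test with $M=0$ works for a truncated nonlinearity, and gives the solvability of (3) by compactness.

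We use the usual comparison principle for $-\Delta$ plus a non-decreasing nonlinearity, obtained by testing with the positive part of a difference. In particular, the solution of (3) is unique. By monotonicity, $y[\cdot]$ and $y_\varepsilon[\cdot]$ are non-expansive from the norm of $H^{-1}$ to that of $H_0^1$.

**Lemma 2.1** *Let $n\le3$, $u\in H_0^1(\Omega)$, $\Delta u\in L_2(\Omega)$, and $\Delta u\le M+F$, where $M\ge0$ is a number and $0\le F\in L_2(\Omega)$. Extend $u$ and $F$ by zero. Then for $h>0$ and a.e. $x$*

$$u^-(x)\le\frac1{|B_h|}\int_{B_h(x)}u^-+Mh^2+Ch^{2-n/2}\|F\|_{L_2(B_h(x))}.\tag{5}$$

*Proof* Test with $\eta\min\{Nu^-,1\}$, where $0\le\eta\in C_c^\infty(\mathbb R^n)$, and let $N\to\infty$. This gives $-\Delta u^-\le M+F$ in $\mathbb R^n$. By the mean value formula, $u^-(x)$ exceeds its mean over $B_h(x)$ by at most

$$\frac1n\int_0^h\frac r{|B_r|}\int_{B_r(x)}(M+F)\,dx'\,dr.$$

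The Cauchy–Schwarz inequality now gives (5). □

**Lemma 2.2** *The maps $y[\cdot]$ and $y_\varepsilon[\cdot]$ take weakly convergent sequences in $L_2(\Omega)$ to sequences converging strongly, in $H_0^1(\Omega)$ and in $X$, to the state of the limit. The map $y_\varepsilon[\cdot]:L_2(\Omega)\to X$ is Lipschitz uniformly in $\varepsilon$. Problem P1 has a solution.*

*Proof* Convergence in $H_0^1$ follows from the compactness of $L_2\subset H^{-1}$. For $n\le3$, inequality (5) applied to $\pm u$ gives

$$\|u\|_\infty\le C\big(h^{-n/2}\|u\|_2+h^{2-n/2}\|\Delta u\|_2\big).$$

The Laplacians of the states are bounded in $L_2$ by (2) and (4), so convergence in $L_\infty$ follows. By comparison, $|y_\varepsilon[v]-y_\varepsilon[v']|\le G|v-v'|$, which gives the Lipschitz property in $L_\infty$. In the other two spaces it follows from non-expansiveness. Finally, $J$ is coercive and weakly sequentially lower semicontinuous, and its feasible set is weakly sequentially closed. □

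## 3 Approximation of the Variational Inequality

Define $\rho=\rho_X(\varepsilon)$, $\beta=\beta_X$ and $\alpha=\alpha_X\in(0,1]$ by the following table.

| $X$ | $\rho_X(\varepsilon)$ | $\beta_X$ | $\alpha_X$ |
|---|---|---|---|
| $H_0^1$ | $\varepsilon^{1/(2m)}$ | $1/(3m-1)$ | $(m+1)/(2m)$ |
| $L_2$, $n=1$ | $\varepsilon^{3/(3m+1)}$ | $1/(2m)$ | $2/(m+1)$ |
| $L_2$, $n=2$ | $(\varepsilon/\ln\frac1\varepsilon)^{1/(m+1)}$ | $1/(2m)$ | $2/(m+1)$ |
| $L_2$, $n\ge3$ | $\varepsilon^{1/(m+1)}$ | $1/(2m)$ | $2/(m+1)$ |
| $L_\infty$, $n\le3$ | $\varepsilon^{(4-n)/((4-n)m+n)}$ | $1/(2m+2)$ | $4/(m+3)$ |

Write $y=y[v]$, $\lambda=\lambda[v]$, $u=y_\varepsilon[v]$. The error $w=w_\varepsilon[v]=y-u$ satisfies

$$-\Delta w+\varepsilon^{-1}\big((w-y)^+\big)^m=\lambda.\tag{6}$$

Thus $0\le w\le G\lambda$. Considering the sets $\{y=0\}$ and $\{y>0\}$ separately, we get

$$-\Delta w\le(\lambda-w^m/\varepsilon)^+.\tag{7}$$

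**Lemma 3.1** *For all $v\in L_2(\Omega)$ and $M\ge0$, with $C$ independent of $v$ and $M$,*

$$w\le(\varepsilon M)^{1/m}+G(\lambda-M)^+,\tag{8}$$

$$\|w\|_2\le C(\varepsilon M)^{1/m}+C\big(\varepsilon\|(\lambda-M)^+\|_2^2\big)^{1/(m+1)},\tag{9}$$

$$\|w\|_X\le C\varepsilon^{\beta(2-\alpha)}\|\lambda\|_2^\alpha.\tag{10}$$

*Proof* Put $s=(\varepsilon M)^{1/m}$. On $\{w>s\}$ the right side of (7) is at most $(\lambda-M)^+$. Testing with $(w-s-G(\lambda-M)^+)^+$ proves (8).

Let $\theta=\min\{(w-s)^+,N\}$. Where $\theta>0$ we have $w^m\ge s^m+\theta^m$. Testing (7) with $\theta^m$, we obtain

$$c\|\nabla\theta^{(m+1)/2}\|_2^2\le\int_\Omega(\lambda-M-\theta^m/\varepsilon)^+\theta^m\,dx\le\frac\varepsilon4\|(\lambda-M)^+\|_2^2.$$

The Poincaré inequality and $N\to\infty$ give (9), since $m+1\ge2$. For $M=0$ this is (10) in $L_2$.

We have $\lambda w=\lambda u^-$ and $w\ge u^-=(\varepsilon\lambda_\varepsilon)^{1/m}$. Therefore

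$$\|\nabla w\|_2^2=(\lambda-\lambda_\varepsilon,w)\le\varepsilon^{1/m}(\lambda-\lambda_\varepsilon,\lambda_\varepsilon^{1/m})\le\varepsilon^{1/m}(\lambda-\lambda_\varepsilon,\lambda^{1/m}).\tag{11}$$

The last term is at most $C\varepsilon^{1/m}\|\lambda\|_2^{1+1/m}$. This is (10) in $H_0^1$.

For $n\le3$ we have $\|Gf\|_\infty\le C\|f\|_2^{2/3}\|f\|_1^{1/3}$. For $n=3$ this follows by splitting the kernel $|x-x'|^{-1}$ at a radius and optimizing. For $n\le2$ it follows from the boundedness of $G:L_{3/2}\to L_\infty$. Since $\|(\lambda-M)^+\|_1\le\|\lambda\|_2^2/M$, inequality (8) gives

$$\|w\|_\infty\le(\varepsilon M)^{1/m}+C\|\lambda\|_2^{4/3}M^{-1/3}.$$

If $\lambda\ne0$, choose $M$ with $(\varepsilon M)^{1/m}=(\varepsilon\|\lambda\|_2^4)^{1/(m+3)}$ to get (10) in $L_\infty$. If $\lambda=0$, then $w=0$. □

For $X=L_2$ and $X=L_\infty$ we need the length $h_\varepsilon=(\varepsilon\rho^{1-m})^{1/2}$. Explicitly,

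$$h_\varepsilon=\begin{cases}\rho^{2/(4-n)},&X=L_\infty\text{ or }n=1,\\ \rho\,(\ln\frac1\varepsilon)^{1/2},&X=L_2,\ n=2,\\ \rho,&X=L_2,\ n\ge3.\end{cases}\tag{12}$$

In all these cases $h_\varepsilon^2+\varepsilon^{1/m}=o(\rho)$.

**Lemma 3.2** *As $\varepsilon\to0$, we have $\|w_\varepsilon[v]\|_X=O(\rho_X(\varepsilon))$ uniformly on bounded subsets of $L_2(\Omega)$, and $\|w_\varepsilon[v]\|_X=o(\rho_X(\varepsilon))$ for each $v$. For $X=L_2$ and $X=L_\infty$ the second relation is uniform on compact subsets of $L_2(\Omega)$.*

*Proof* Let $X=H_0^1$. The first assertion follows from (10) and (2). Then $\lambda-\lambda_\varepsilon=-\Delta w$ tends to zero in $H^{-1}$ and is bounded in $L_2$. So it tends to zero weakly in $L_2$, and (11) gives the second assertion.

For the other spaces take $M\ge0$ and $\tau>0$ with $\|(|v|-M)^+\|_2\le\tau$. Put $\sigma=(\varepsilon M)^{1/m}+Mh_\varepsilon^2$. We prove that for small $\varepsilon$

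$$\|w\|_X\le C\sigma+C\rho\,(\tau+\tau^{1/m}),\tag{13}$$

with $C$ independent of $v,M,\tau$. The choice $M=0$ then gives the first assertion. On a compact set $\tau$ can be made uniformly small by fixing a large $M$. Since $\sigma=o(\rho)$ for fixed $M$, the rest follows.

For $X=L_2$, $n\ge3$, inequality (13) follows from (9), because $\lambda\le|v|$ and $1/m\le2/(m+1)\le1$. The case $X=L_2$, $n=1$ follows from that of $L_\infty$. It remains to treat $X=L_\infty$, and $X=L_2$ with $n=2$.

Put $F=(|v|-M)^++(\lambda_\varepsilon-M)^+$. Then $\|F\|_2\le2\tau$ by (4), $\Delta u\le M+F$, and $u^-\le(\varepsilon M)^{1/m}+(\varepsilon F)^{1/m}$. Apply (5) with $h=h_\varepsilon$, and use Jensen's inequality and $\varepsilon=h^2\rho^{m-1}$. We get

$$u^-\le\sigma+C\rho\,(q+q^{1/m})\le\sigma+C\rho\,(\tau+\tau^{1/m})(1+q^2/\tau^2),$$

where $q(x)=\rho^{-1}h^{2-n/2}\|F\|_{L_2(B_h(x))}$.

If $X=L_\infty$, then $q\le2\tau$ by (12), and we put $W=0$. In the remaining case put

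$$W(x)=\int_\Omega\ln\frac{1+\operatorname{diam}\Omega}{\max\{|x-x'|,h\}}\,F(x')^2\,dx'.$$

This function is non-negative, Lipschitz and superharmonic in $\Omega$, and $\|W\|_2\le C\tau^2$. Moreover, $\ln(1/h)\ge c\ln(1/\varepsilon)$, so (12) gives $q^2\le CW$. In both cases

$$u^-\le\Phi:=\sigma+C\rho\,(\tau+\tau^{1/m})(1+W/\tau^2).$$

The function $\theta=(w-\Phi)^+\in H_0^1(\Omega)$ vanishes on $\{y=0\}$, where $w=u^-$. Since $\Phi$ is superharmonic,

$$\|\nabla\theta\|_2^2\le(\lambda-\lambda_\varepsilon,\theta)\le0.$$

Thus $w\le\Phi$, and (13) follows. □

## 4 Controls with Slow Convergence

We now show that Lemma 3.2 cannot be improved. Fix balls $B'$, $B''$ with disjoint closures contained in $\Omega$. Fix also $0\le\zeta\in C_c^\infty(B')$ with $\int\zeta=1$.

**Lemma 4.1** *Let $M>0$ and $h=((\varepsilon M)^{1/m}/M)^{1/2}\le1$. If $y[v]=0$ on $B'$ and $\lambda[v]\le M$ on $\Omega$, then, with $c$ independent of $v$ and $M$,*

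$$\|\nabla w_\varepsilon[v]\|_2\ge ch\Big|\int_\Omega\lambda[v]\,\zeta\cos(x_1/h)\,dx\Big|.$$

*Proof* By (8), $w\le(\varepsilon M)^{1/m}$. Hence $|\nabla(w^m/\varepsilon)|\le mh^{-2}|\nabla w|$. On $B'$ we have $\lambda=-\Delta w+w^m/\varepsilon$. Multiply by $\zeta\cos(x_1/h)$ and integrate. The first term is bounded by $Ch^{-1}\|\nabla w\|_2$. The second equals

$$-h\int_\Omega\partial_1(\zeta w^m/\varepsilon)\sin(x_1/h)\,dx,$$

and has the same bound by the Poincaré inequality. □

For the Lebesgue norms we use contact sets made of small balls. In the three cases of (12) put, respectively, $\Gamma(h)=1$, $\Gamma(h)=\ln(1/h)$, and $\Gamma(h)=h^{2-n}$.

**Lemma 4.2** *Let $X=L_2$ or $X=L_\infty$, and let $B$ be a ball with center $a$ and $2B\subset\Omega$. There are $c_B\in(0,1]$, $C_B$ and $h_B>0$ with the following property. If $0<h<h_B$, $A>0$ and $A^{m-1}h^2\le c_B\varepsilon$, then there are non-negative functions $\bar y\in C_c^\infty(2B)$ and $\bar\lambda\in L_\infty(\Omega)$ such that $\bar\lambda=0$ outside $B$, $\bar y\bar\lambda=0$,*

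$$\|\Delta\bar y\|_2+\|\bar\lambda\|_2\le C_BAh^{n/2-2}\Gamma(h)^{1/2},\tag{14}$$

*and every $v$ with $y[v]\ge\bar y$, $\lambda[v]\ge\bar\lambda$ satisfies*

$$\int_Bw_\varepsilon[v]\,dx\ge c_BA\ \text{ if }X=L_2,\qquad w_\varepsilon[v]\ge c_BA\text{ on }B_h(a)\ \text{ if }X=L_\infty.$$

*For $X=L_\infty$ one can take $\bar y=0$ and $\bar\lambda=2^nAh^{-2}1_{B_h(a)}$.*

*Proof* Constants may depend on $B$. Let $\psi$ be the radial $C^{1,1}$ function that vanishes outside $B_2(0)$ and satisfies

$$-\Delta\psi=2^n1_{B_1(0)}-1_{B_2(0)}.$$

The right side has a positive integral over $B_r(0)$ for $r<2$, and zero integral for $r=2$. So $\psi$ exists and is positive in $B_2(0)$.

Let $X=L_\infty$. For small $c_B$ we have $(A\max\psi)^m/\varepsilon\le Ah^{-2}$. Then $A\psi((x-a)/h)$ is a subsolution of (6), which proves the assertion.

Let $X=L_2$. Take the cubic lattice through $a$ with mesh $\ell=\Gamma(h)^{-1/n}$, and let $a_1,\dots,a_N$ be its points in $\frac12B$. Put

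$$E=\bigcup_iB_h(a_i),\qquad E'=\bigcup_iB_{2h}(a_i).$$

For small $h$ we have $\ell>4h$ and $E'\subset\frac34B$, and $N$ is comparable to $\Gamma(h)$. So $|E|$ is comparable to $h^n\Gamma(h)\ge h^2$.

Let $G_B$ be the Green operator of $B$ and $P=G_B(1_E/|E|)$. Then

$$\int_BP\,dx=\frac1{|E|}\int_EG_B1\,dx\ge c.$$

We claim that $P\le C$. For $n=1$ the Green function is bounded. Otherwise it is at most $C\gamma(|x-x'|)$, where $\gamma(r)=\ln(2\operatorname{diam}B/r)$ for $n=2$ and $\gamma(r)=r^{2-n}$ for $n\ge3$. A bounded number of the balls satisfy $|x-a_i|\le2\sqrt n\,\ell$. Each contributes at most $C\Gamma(h)/N\le C$ to $P(x)$. For each other ball, the mean of $\gamma(|x-\cdot|)$ over it is at most $C$ times the mean over the cube with center $a_i$ and side $\ell$. Together these balls contribute at most

$$\frac C{N\ell^n}\int_B\gamma(|x-x'|)\,dx'\le C.$$

Consequently

$$\underline w=A\Big(P+\sum_i\psi\big((x-a_i)/h\big)\Big)\in H_0^1(B)$$

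satisfies $0\le\underline w\le KA$, with $K$ independent of $h$ and $A$. Choose cutoff functions with values in $[0,1]$: $\eta\in C_c^\infty(2B)$ equal to one on $B$, and $\eta_0\in C_c^\infty(B_2(0))$ equal to one on $B_1(0)$. Define

$$\bar y=KA\Big(\eta-\sum_i\eta_0\big((x-a_i)/h\big)\Big),\qquad\bar\lambda=A\big(2^nh^{-2}+|E|^{-1}\big)1_E.$$

Then $\bar y=0$ on $E$, and (14) follows from the size of $|E|$. On $B\setminus E'$ we have $y[v]\ge KA\ge\underline w$. Therefore, in $B$,

$$-\Delta\underline w+\varepsilon^{-1}\big((\underline w-y[v])^+\big)^m\le\bar\lambda+\big((KA)^m/\varepsilon-Ah^{-2}\big)1_{E'}\le\lambda[v],$$

provided $c_B\le K^{-m}$. Since $w\ge0$, comparison in $B$ gives $w\ge\underline w\ge AP$. □

From now on $\varepsilon_k\to0$ is a fixed sequence. We write $y_k$ and $w_k$ for $y_{\varepsilon_k}$ and $w_{\varepsilon_k}$.

**Lemma 4.3** *Let $r_k\ge0$ and $\liminf r_k/\rho_X(\varepsilon_k)=0$. Then there are indices $k_j\to\infty$ and non-negative functions $y_0\in H_0^1(\Omega)$, $\lambda_0\in L_2(\Omega)$, vanishing outside $B'$, such that $\Delta y_0\in L_2(\Omega)$, $y_0\lambda_0=0$, and*

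$$\|w_{k_j}[-\Delta y_0-\lambda_0-g]\|_X>j\,r_{k_j}$$

*for all $j$ and all measurable $g$ with $0\le g\le2$ and $g=0$ on $B'$.*

*Proof* The control in question has the state $y_0$ and the multiplier $\lambda_0+g$. We choose all indices from a subsequence on which $r_k/\rho_X(\varepsilon_k)\to0$.

Let $X=H_0^1$. Take $y_0=0$ and

$$\lambda_0=1_{B'}\Big(1+\sum_{j\ge1}4^{-j}\cos(x_1/h_j)\Big),$$

where $h_j$ is the length from Lemma 4.1 for $M=2$ and $\varepsilon=\varepsilon_{k_j}$. It is a constant multiple of $\rho_X(\varepsilon_{k_j})$.

Choose the $k_j$ successively, and consider $\int\lambda_0\zeta\cos(x_1/h_j)\,dx$. As $k_j\to\infty$, the contribution of the constant and of the earlier terms tends to zero, and that of the $j$th term tends to $4^{-j}/2$. The later terms contribute at most $4^{-j}/3$ in absolute value, however they are chosen. So for large $k_j$ the integral is at least $4^{-j}/7$. Lemma 4.1 bounds the error from below by $c4^{-j}\rho_X(\varepsilon_{k_j})$, which exceeds $jr_{k_j}$ for large $k_j$.

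For the other spaces take balls $B^j$ such that the balls $2B^j\subset B'$ are disjoint. Apply Lemma 4.2 in $B^j$ with $h=c_{B^j}^{1/2}h_\varepsilon$ and $A=\nu_j\rho$, where $0<\nu_j\le1$. By (12), the right side of (14) is at most $C_j\nu_j$ for all small $\varepsilon$. Fix $\nu_j$ with $C_j\nu_j\le2^{-j}$. The lemma bounds the $X$-norm of the error from below by $c_j\nu_j\rho_X(\varepsilon)$. Choose $\varepsilon=\varepsilon_{k_j}$ so that this exceeds $jr_{k_j}$, and let $\bar y_j,\bar\lambda_j$ be the resulting functions. Then $y_0=\sum\bar y_j$ and $\lambda_0=\sum\bar\lambda_j$ have the required properties. □

## 5 Approximation of the Control Problem

Let $r_k\ge0$ and $r_k\to0$. Put

$$I_k(v)=I(v,y_k[v]),\qquad V_k=\{v\in V\mid d_X(y_k[v])\le r_k\}.$$

**Problem P2** *Find a minimizer $v_k$ of $I_k$ over $V_k$.*

For $r_k=0$ and $m=3$ this is the approximation of [8]. By Lemma 2.2 it is solvable whenever $V_k\ne\emptyset$. We say that *the method converges* if $V_k\ne\emptyset$ for large $k$ and, for every choice of solutions,

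- $J(v_k)\to I_*$ and $I_k(v_k)\to I_*$;
- $\{v_k\}$ is relatively compact in $L_2(\Omega)$, and all its limit points solve Problem P1.

On bounded sets of controls we have

$$|I_k(v)-J(v)|\le C\|w_k[v]\|_2.\tag{15}$$

**Theorem 5.1** *Fix $\Omega$, $m$, $X$ and the sequences $\varepsilon_k\to0$, $r_k\to0$. The method converges for all data if and only if*

$$\liminf_{k\to\infty}\frac{r_k}{\rho_X(\varepsilon_k)}>0.\tag{16}$$

*If (16) holds, then*

$$d_X(y[v_k])=O(r_k),\qquad J(v_k)\le I_*+o\big(\rho_{L_2}(\varepsilon_k)\big).$$

*If (16) fails, there are data satisfying (S), with $V$ a segment, such that $V_k\ne\emptyset$ for large $k$ but $\limsup J(v_k)>I_*$.*

*Proof* Assume (16), and let $v_*$ solve Problem P1. By Lemma 3.2,

$$d_X(y_k[v_*])\le\|w_k[v_*]\|_X=o(\rho_X(\varepsilon_k)).$$

So $v_*\in V_k$ for large $k$. The proof of convergence uses (16) only through this inclusion. It gives

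$$I_k(v_k)\le I_k(v_*)=I_*+o\big(\rho_{L_2}(\varepsilon_k)\big).\tag{17}$$

Hence $\{v_k\}$ is bounded. By Lemma 3.2 and (15),

$$d_X(y[v_k])\le r_k+C\rho_X(\varepsilon_k),\qquad J(v_k)-I_k(v_k)\to0.$$

Let a subsequence converge weakly to $v$. Then $v\in V$, and $d_X(y[v])=0$ by Lemma 2.2. So $v$ is feasible, and along this subsequence

$$I_*\le J(v)\le\liminf J(v_k)\le\limsup J(v_k)\le I_*.$$

Thus $v$ is optimal. The states converge strongly, so $\|v_k\|_2\to\|v\|_2$ and the controls converge strongly. Every subsequence contains such a subsequence, so the method converges. By compactness, Lemma 3.2 now gives $\|w_k[v_k]\|_2=o(\rho_{L_2}(\varepsilon_k))$. Together with (15)–(17), this proves the two estimates.

Suppose (16) fails. Take $y_0,\lambda_0,k_j$ from Lemma 4.3, and a function $0\le\varphi\in C_c^\infty(\frac12B'')$ with $\|\varphi\|_2=1$. Put

$$g_0=1_{B''},\qquad g_1=\Delta\varphi+2\cdot1_{B''\setminus\frac12B''},\qquad g_t=(1-t)g_0+tg_1,$$

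$$v^t=-\Delta y_0-\lambda_0-g_t,\qquad V=\{v^t\mid0\le t\le1\}.$$

There is $t_0>0$ such that $0\le g_t\le2$ for $t\le t_0$. For these $t$ we have $y[v^t]=y_0$. Also $y[v^1]=y_0+\varphi$. Take any $\chi>0$, and let $y_\partial=y_0$ and

$$Y=\Big\{y\in H_0^1(\Omega)\ \Big|\ \kappa\|y-y_0\|_X\le\int_\Omega(y-y_0)\,dx\Big\},\qquad\kappa=\frac{\|\varphi\|_1}{2\|\varphi\|_X}.$$

This set is convex, is closed in both required senses, and contains $y_0$. Condition (S) holds with $\hat v=v^1$. By Lemma 3.2, $y_k[v^1]\in Y$ for large $k$.

We have $(g_0,g_1)=2(1-2^{-n})|B''|\ge\|g_0\|_2^2$. Hence $(v^0,v^t-v^0)\ge0$, and

$$J(v^t)\ge\tfrac\chi2\|v^t\|_2^2\ge J(v^0)+\tfrac\chi2t^2\|g_1-g_0\|_2^2.\tag{18}$$

In particular $I_*=J(v^0)$. Note that $g_1\ne g_0$.

Let $t\le t_0$, $w=w_k[v^t]$ and $y\in Y$. Since $w\ge0$,

$$\kappa\|y-y_0\|_X\le\int_\Omega(y-y_0+w)\,dx\le C\|y-y_k[v^t]\|_X.$$

The triangle inequality gives $\|w\|_X\le C\|y-y_k[v^t]\|_X$. Therefore $d_X(y_k[v^t])\ge c\|w_k[v^t]\|_X$. By Lemma 4.3, for large $j$ no control $v^t$ with $t\le t_0$ belongs to $V_{k_j}$. Now (18) gives $\liminf J(v_{k_j})>I_*$. □

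The counterexample persists with a bounded state set. Intersect $Y$ with a large closed ball of $H_0^1(\Omega)$ containing all exact and penalized states of $V$. This can only increase $d_X$, and $v^0$ and $v^1$ keep their roles. For $X=H_0^1$ condition (S) is preserved too.

*Remark 5.2* Non-empty weakly open subsets of $H_0^1(\Omega)$ are unbounded, so the assumption of [8, Theorem 3.3] cannot hold for bounded $Y$. Dropping boundedness does not help. In the example above take $y_0=\lambda_0=0$, $r_k=0$ and $Y=\{y\mid\int_\Omega y\,dx\ge0\}$. Then $y[v^1]=\varphi$ is a weakly interior point of $Y$. For $t\le t_0$ we have $y_k[v^t]=-w_k[v^t]\le0$, and this function is non-zero by (6). So $v^t\notin V_k$ for every $k$, and (18) excludes convergence.

Intersecting this $Y$ with a large ball shows that a norm-interior point of a bounded set does not suffice either. The step that fails in [8] is $I_k(v_k)\le I_k(v_*)$, which presumes $v_*\in V_k$.

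## 6 Approximation with the Exact State Constraint

In this section $r_k=0$, so $V_k=\{v\in V\mid y_k[v]\in Y\}$. Consider the truncation condition

**(T)** $v\,1_{\{y[v]>0\}}\in V$ for all $v\in V$.

It holds for $L_2(\Omega)$, for balls centered at zero, for boxes $\{v\mid v_a\le v\le v_b\}$ with measurable bounds $v_a\le0\le v_b$, and for intersections of such sets.

**Theorem 6.1** *Let $V$ be non-empty, closed and convex. The method with $r_k=0$ converges for all data with this control set if and only if (T) holds. In that case Problem P1 has a unique solution $v_*$, and the whole sequence $v_k$ converges to $v_*$ in $L_2(\Omega)$.*

*Proof* Assume convergence for all data. Given $v\in V$, take $Y=\{y[v]\}$. Some $v'\in V$ satisfies $y_k[v']=y[v]\ge0$. By (3) and (2), $v'=-\Delta y[v]=v1_{\{y[v]>0\}}$. So (T) holds.

Conversely, assume (T). We use the reduction of [11]. On the closed convex set $V^+=\{v\in V\mid Gv\ge0\}$ we have $y[v]=y_k[v]=Gv$. For $v\in V$ the control $\tilde v=v+\lambda[v]$ belongs to $V^+$ and has the same exact state as $v$. By (2),

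$$J(v)=J(\tilde v)+\tfrac\chi2\|\lambda[v]\|_2^2.\tag{19}$$

So Problem P1 reduces to minimizing the strongly convex functional $I(v,Gv)$ on the convex set $\{v\in V^+\mid Gv\in Y\}$. Its solution $v_*$ is unique, and

$$J(v)\ge I_*+\tfrac\chi2\|v-v_*\|_2^2\quad\text{if }v\in V^+,\ Gv\in Y.\tag{20}$$

Moreover, $v_*\in V_k$ and $I_k(v_*)=I_*$ for all $k$. The first part of the proof of Theorem 5.1 now gives convergence. □

To obtain rates we play (10) against (19). The first bounds the state error by the multiplier. The second will bound the multiplier by the state error.

**Theorem 6.2** *Let $r_k=0$, and let (T) and (S) hold. Then, with $\beta=\beta_X$,*

$$\|v_k-v_*\|_2\le C\varepsilon_k^{\beta},\qquad0\le I_*-I_k(v_k)\le C\varepsilon_k^{2\beta},$$

$$|J(v_k)-I_*|+d_X(y[v_k])\le C\varepsilon_k^{2\beta}.$$

*Proof* We know that $I_k(v_k)\le I_*$, so $\{v_k\}$ is bounded. Replacing $\hat v$ by its truncation, we may assume $\hat v\in V^+$. Put

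$$e_k=\|w_k[v_k]\|_X,\qquad\theta_k=\frac{e_k}{\delta+e_k},\qquad z_k=(1-\theta_k)\tilde v_k+\theta_k\hat v\in V^+.$$

If $e_k>0$, then (S) and the convexity of $Y$ give

$$Gz_k=(1-\theta_k)y_k[v_k]+\theta_k\Big(y[\hat v]+\frac\delta{e_k}w_k[v_k]\Big)\in Y.$$

If $e_k=0$, then $Gz_k=y_k[v_k]\in Y$. Also $\|z_k-\tilde v_k\|_2\le Ce_k$. Using (20), (19) and (15) in turn, we get

$$I_*+\tfrac\chi2\|z_k-v_*\|_2^2\le J(\tilde v_k)+Ce_k\le I_k(v_k)-\tfrac\chi2\|\lambda[v_k]\|_2^2+Ce_k.$$

Together with (10), this gives

$$\big(I_*-I_k(v_k)\big)+\tfrac\chi2\|z_k-v_*\|_2^2+\tfrac\chi2\|\lambda[v_k]\|_2^2\le Ce_k\le C\varepsilon_k^{\beta(2-\alpha)}\|\lambda[v_k]\|_2^\alpha.\tag{21}$$

All three terms on the left are non-negative. Hence $\|\lambda[v_k]\|_2\le C\varepsilon_k^\beta$, and then $e_k\le C\varepsilon_k^{2\beta}$. The assertions follow from (21), (15), the bound $d_X(y[v_k])\le e_k$, and

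$$\|v_k-v_*\|_2\le\|\lambda[v_k]\|_2+Ce_k+\|z_k-v_*\|_2.\qquad\square$$

**Theorem 6.3** *Let $r_k=0$. Suppose that $X=H_0^1$ with any $n$, or $X=L_2$ with $n\ge3$, or $X=L_\infty$ with $n=3$. For every positive sequence $\gamma_k\to0$ there are data satisfying (T) and (S), with bounded $V$, such that*

$$\|v_k-v_*\|_2\ge\gamma_k\varepsilon_k^{\beta},\qquad I_*-I_k(v_k)\ge\gamma_k\varepsilon_k^{2\beta}$$

*for infinitely many $k$.*

*Proof* Put $\delta_k=\max\{\gamma_k^{\alpha/4},\varepsilon_k^{\beta/2}\}$, and consider only large $k$, for which $\delta_k\le1$. We construct data such that $\|v-v_*\|_2\ge\|\lambda[v]\|_2$ on $V$ and

$$I_*-I_k(v_k)\ge\delta_k^2\varepsilon_k^{2\beta}\quad\text{for infinitely many }k.\tag{22}$$

This suffices. Indeed, $\delta_k^2\ge\gamma_k$, and for large $k$ satisfying (22), inequality (21) gives

$$\|\lambda[v_k]\|_2\ge c\,\delta_k^{2/\alpha}\varepsilon_k^\beta\ge c\,\gamma_k^{1/2}\varepsilon_k^\beta\ge\gamma_k\varepsilon_k^\beta.$$

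*The case $X=L_2$, $n\ge3$.* Take the balls $B^j$ from the proof of Lemma 4.3. Apply Lemma 4.2 with $h=c_{B^j}^{1/2}\varepsilon^\beta$ and $A=\nu_j\varepsilon^{2\beta}$, where $\nu_j\in(0,1]$ and $\varepsilon=\varepsilon_{k_j}$ are chosen below. This is allowed because $2m\beta=1$. By (14),

$$\|\Delta\bar y_j\|_2+\|\bar\lambda_j\|_2\le C_j\nu_j\varepsilon^\beta,$$

and we require $C_j\nu_j\le2^{-j}$. Put $y_0=\sum\bar y_j$, $y_\partial=y_0-1$, $\chi=1$, $Y=H_0^1(\Omega)$, and

$$V=\{-\Delta y_0-\lambda\mid\lambda\ge0,\ \lambda y_0=0,\ \|\lambda\|_2\le1\}.$$

All exact states equal $y_0$. Conditions (T) and (S) hold, $v_*=-\Delta y_0$, and $\|v-v_*\|_2=\|\lambda[v]\|_2$ on $V$. For $v=v_*-\bar\lambda_j$ and $w=w_{k_j}[v]\le G\bar\lambda_j$ we get

$$I_*-I_{k_j}(v)=\int_\Omega w\,dx-\tfrac12\|w\|_2^2-\tfrac12\|\bar\lambda_j\|_2^2\ge\big(c_{B^j}\nu_j-CC_j^2\nu_j^2\big)\varepsilon_{k_j}^{2\beta}.$$

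Choose $\nu_j$ so that the bracket is positive. Then choose $k_j$ so large that the bracket exceeds $\delta_{k_j}^2$. This gives (22).

*A construction for the other two cases.* Take $\varphi$ from the proof of Theorem 5.1, put $v_{t,\lambda}=-t\Delta\varphi-\lambda$, and let

$$V=\{v_{t,\lambda}\mid0\le t\le2,\ \lambda\ge0,\ \lambda=0\text{ outside }B',\ \|\lambda\|_2\le1\}.$$

Then $y[v_{t,\lambda}]=t\varphi$, the multiplier is $\lambda$, and (T) holds. With $\chi=1$ and $y_\partial=R\varphi$,

$$J(v_{t,\lambda})=f(t)+\tfrac12\|\lambda\|_2^2,\qquad f(t)=\tfrac12(t-R)^2+\tfrac12t^2\|\Delta\varphi\|_2^2.$$

Fix $R$ so large that $f'\le-1$ on $[0,2]$.

Let $Y=\{y\mid p(y)\le0\}$. The functional $p$, specified below, is convex and lower semicontinuous on $H_0^1(\Omega)$ and satisfies

$$p(t\varphi)=t-1,\qquad p(y)\le p(y')+C\|y-y'\|_X.$$

Then (S) holds with $\hat v=0$, the optimal control is $v_*=v_{1,0}$, and $\|v_{t,\lambda}-v_*\|_2\ge\|\lambda\|_2$.

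Suppose that $p(y_k[v_{1,\lambda}])\le-s$ with $0<s\le1$. By the Lipschitz property in Lemma 2.2, $v_{1+cs,\lambda}\in V_k$ for a fixed small $c>0$. So (15) gives

$$I_*-I_k(v_k)\ge cs-\tfrac12\|\lambda\|_2^2-C\|w_k[v_{1+cs,\lambda}]\|_2.\tag{23}$$

*The case $X=H_0^1$.* Put $M_k=\delta_k\varepsilon_k^\beta$. Since $1+\beta=3m\beta$ and $\delta_k^2\ge\varepsilon_k^\beta$,

$$(\varepsilon_kM_k)^{1/m}=\delta_k^{1/m}\varepsilon_k^{3\beta}\le M_k^2.$$

Hence the length $h_k$ from Lemma 4.1 satisfies $\varepsilon_k^\beta\le h_k\le M_k^{1/2}$. Let

$$\lambda^k=\tfrac12M_k\big(1+\cos(x_1/h_k)\big)1_{B'},\qquad w^k=w_k[v_{1,\lambda^k}].$$

By (8), $0\le w_k[v_{t,\lambda^k}]\le M_k^2$ for all $t\in[0,2]$. By Lemma 4.1, $\|\nabla w^k\|_2\ge ch_kM_k$ for large $k$. So

$$\|\nabla w^k\|_2/M_k^2\ge c/\delta_k\to\infty.$$

The uniform boundedness principle provides $\mu\in H^{-1}(\Omega)$ with $\limsup\langle\mu,w^k\rangle/M_k^2=+\infty$. Since $(\varphi,w^k)=O(M_k^2)$, we may add a multiple of $\varphi$ to $\mu$ so that $\langle\mu,\varphi\rangle=1$.

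Take $p(y)=\langle\mu,y\rangle-1$. Then $p(y_k[v_{1,\lambda^k}])=-\langle\mu,w^k\rangle$. For any fixed $K$, inequality (23) therefore applies with $s=KM_k^2$ for infinitely many $k$. Its right side is at least $(cK-C)M_k^2$. A large $K$ gives (22).

*The case $X=L_\infty$, $n=3$.* Let $a$ be the center of $B'$ and

$$p(y)=(\varphi,y)-1+\operatorname*{ess\,sup}_{x\in B'}\big(y(x)-|x-a|\big).$$

Apply Lemma 4.2 in $B=\frac12B'$ with $h=c_B^{1/2}\varepsilon_k^{2\beta}$ and $A=\nu h$, where $0<\nu\le1$. This is allowed because $2\beta(m+1)=1$. The error is at least $c_BA$ on $B_h(a)$, while $|x-a|\ge h\ge c_BA$ outside this ball. Hence $p(y_k[v_{1,\bar\lambda}])\le-c_BA$.

We have $\|\bar\lambda\|_2^2\le C\nu A$. Since $G:L_1\to L_2$ is bounded for $n=3$,

$$\|w_k[v_{t,\bar\lambda}]\|_2\le\|G\bar\lambda\|_2\le C\|\bar\lambda\|_1\le CAh.$$

So the right side of (23) is at least $(c-C\nu-Ch)A$. For a fixed small $\nu$ and all large $k$ it is at least $c\varepsilon_k^{2\beta}$. This gives (22) and completes the proof. □

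*Remark 6.4* Without a state constraint, (S) holds with $X=L_2$. Under (T) the controls then converge with order $\varepsilon^{1/(2m)}$. For $n\le3$, pointwise state bounds that some state satisfies with a uniform margin are covered by $X=L_\infty$. For the cubic penalty this gives the same order $\varepsilon^{1/8}$ as a Slater point in the energy norm.

Theorem 6.3 concerns the worst case among data satisfying (T) and (S), and particular problems may converge faster. We do not claim that the exponents $\beta_X$ for $L_2$ and $L_\infty$ are best possible when $n\le2$. The threshold (16) is exact in all the cases considered.
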